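# Root-n Inference for Logistic Regression in Proportional Dimension by Analytic Debiasing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can a logistic regression coefficient be estimated at the parametric rate when the number of covariates $d$ is a constant fraction of the sample size $n$ and their distribution is unknown? Existing answers require Gaussian or Gaussian-like covariates. We show that sub-Gaussian tails suffice, with arbitrary dependence among the covariates, provided $d/n$ is below a constant. Our polynomial-time estimator is root-$n$ consistent and asymptotically normal for every linear form of the coefficients. It yields confidence intervals with exact asymptotic coverage, and it is efficient whenever $d=o(n)$. A lower bound shows that $d=O(n)$ is necessary. The method extends to general analytic estimating equations and to average treatment effects without an outcome model.

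## 1 Introduction

Logistic regression is the standard model for binary outcomes in classification, genetics and causal inference, and it is increasingly fitted with many covariates. We observe i.i.d. pairs $(x_i,y_i)\in\mathbb R^d\times\{0,1\}$, $i\in[n]$, with
$$\mathbb P(y=1\mid x)=\sigma(x^\top\theta^*),\qquad \sigma(a)=(1+e^{-a})^{-1}.\tag{1}$$
The goal is to estimate a linear form $v^\top\theta^*$ with error of order $n^{-1/2}$ and to construct a confidence interval for it. No sparsity is assumed. The classical theory of the maximum likelihood estimator (MLE) requires roughly $n\gg d^2$ (Portnoy, 1988; He and Shao, 2000). A jackknife correction relaxes this to $n\gg d^{3/2}$ (Lin et al., 2024).

However, many data sets have $d$ proportional to $n$. The vector $\theta^*$ then cannot be estimated consistently, and the MLE has a bias of constant order (Sur and Candès, 2019). The known remedies in this regime compute the bias from a model for the covariates, which are Gaussian or belong to a Gaussian universality class. To our knowledge, it has remained open whether root-$n$ inference is possible without such a model at *any* fixed ratio $d/n>0$. Two examples show why this matters.

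*Genetic association.* A disease indicator is regressed on many genotypes. Genotypes are discrete, strongly dependent, and drawn from a mixture of populations. They are not a linear transformation of independent variables.

*Observational studies.* A treatment effect is estimated by weighting outcomes with a fitted logistic propensity score. A credible analysis adjusts for many confounders of mixed types, whose joint law is unknown.

We answer the question by debiasing to high order. When $d/n$ is fixed, each order of correction reduces the bias by a constant factor, so about $\log n$ orders are needed. The difficulty is the variance. The usual bounds for the term of order $l$ multiply $(d/n)^{l-1}$ by a power of $l!$, and they are useful only if $d/n$ tends to zero. We remove this factor in two steps. First, we replace the logistic score, which has complex poles, by an estimating function that is entire. Second, we express the variance of each term through a complex Gaussian analytic function that is uniformly small on a ball, although the empirical estimating function is not.

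### 1.1 Main contributions

*Debiasing with a linear number of samples.* For an analytic estimating equation with bounded moments, and a pilot estimate of small constant accuracy, we construct an estimator with bias at most $1/n$. It differs from the classical linear approximation by $O(\sqrt d/n)$ in $L^2$ whenever $d\le cn$ (Theorem 1). No logarithmic factor appears.

*The root-$n$ threshold for logistic regression.* For every sub-Gaussian design, all linear forms can be estimated at the root-$n$ rate when $d\le cn$ (Theorem 2). The estimator attains the Cramér–Rao variance whenever $d=o(n)$. No estimator is root-$n$ consistent over this class if $d/n\to\infty$ (Theorem 3).

*Inference in the proportional regime.* When $d/n$ is fixed, the higher-order terms contribute to the limiting variance. We prove that the estimator is nevertheless asymptotically normal (Theorem 4), and we construct confidence intervals with exact asymptotic coverage (Theorem 5). Appendix A gives the same conclusion for the average treatment effect.

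### 1.2 Related works

*Proportional asymptotics.* Sur and Candès (2019) characterize the MLE for i.i.d. Gaussian covariates, and Zhao et al. (2022) allow a general Gaussian covariance. Bellec (2025) gives data-driven adjustments for Gaussian designs. The closest work in its goal is Chen et al. (2024), which obtains root-$n$ inference by the method of moments under Gaussian designs, with extensions under universality conditions. These results provide exact constants and cover larger ratios $d/n$ than ours. We require only a tail bound on the covariates.

*Inference with growing dimension.* For fixed designs, Jun et al. (2021) prove confidence bounds for the MLE under a leverage condition that forces $n\gtrsim d^2$. Su et al. (2023) and Lin et al. (2024) exhibit a quadratic barrier for inverse propensity weighting and for general Z-estimators, respectively. Both reach $n\gg d^{3/2}$ by one order of bias correction. Chardon et al. (2024, 2026) give finite-sample bounds on the excess risk and the likelihood ratio, which concern the whole vector.

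*Higher-order expansions.* Estimating Taylor terms unbiasedly from distinct observations is an established idea. It underlies higher-order influence functions (Robins et al., 2008; Liu et al., 2017) and the estimators of Kong and Valiant (2018) and Koltchinskii and Li (2023). Expansions of fixed order reach $d\le n^{1-\epsilon}$. With growing order, Chang and Kuchibhotla (2026) reach $d\log^2n=o(n)$ for precision matrices and least squares. Our estimator belongs to this family. The new ingredient is a variance bound that remains summable when $d/n$ is constant.

*Tools.* The exponential form of the logistic moment condition is familiar from doubly robust estimation (Tchetgen Tchetgen et al., 2010; Tan, 2019). The complex Gaussian identity that we use is the isometry of Bargmann (1961), and Stefanski (1989) used complex noise to estimate entire functions of a normal mean. Our recursion over subsets of folds is a form of color coding (Alon et al., 1995).

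## 2 Logistic Regression and Analytic Estimating Equations

We write $\|\cdot\|$ for the Euclidean norm on $\mathbb C^d$ and for the operator norm, and $\|\cdot\|_{L^p}$ for moments of random variables. The product $u^\top w$ is bilinear, also for complex vectors. The closed ball of radius $a$ around the origin of $\mathbb C^d$ is $\mathbb B_a$. Constants $c,C>0$ may change from line to line. When a sample is split into equal parts, leftover observations are discarded and not counted in $n$.

**Assumption 1** (Design). Model (1) holds, $\Sigma=\mathbb Exx^\top$ is invertible, and $\theta^{*\top}\Sigma\theta^*\le B^2$. Moreover, $\mathbb E\exp\{(u^\top x)^2/\kappa^2\}\le2$ for every $u\in\mathbb R^d$ with $u^\top\Sigma u=1$.

The law of $x$ is otherwise arbitrary and unknown. It may include an intercept, and $\Sigma$ may be ill-conditioned. We write $p=\sigma(x^\top\theta^*)$ and denote the Fisher information by $\mathcal I=\mathbb E[p(1-p)xx^\top]$.

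Given a preliminary estimate $\theta_0$, put $p_0=\sigma(x^\top\theta_0)$ and define, for $z=(x,y)$,
$$\psi(\theta;z)=x\big\{y(1-p_0)e^{-x^\top(\theta-\theta_0)}-(1-y)p_0\big\}.\tag{2}$$
This function is entire in $\theta$ and equals the usual score at $\theta_0$. Since $p(1-p_0)e^{-x^\top(\theta^*-\theta_0)}=(1-p)p_0$, we have
$$\psi(\theta^*;z)=\frac{p_0}{p}\,x(y-p),\qquad -\mathbb E\nabla\psi(\theta^*;Z)=\mathbb E[p_0(1-p)xx^\top].\tag{3}$$
Thus $\mathbb E\psi(\theta^*;Z)=0$ for every $\theta_0$.

We develop the theory for a general estimating function $\psi$, i.i.d. observations $Z_1,\dots,Z_n$, and a target $\tau(\theta^*)$.

**Assumption 2** (Analytic moments). For some $M\ge1$, the following hold on $\mathbb D=\{\theta\in\mathbb C^d:\|\theta-\theta^*\|<1/M\}$.

(a) The map $\psi(\cdot;z):\mathbb D\to\mathbb C^d$ is holomorphic and real at real points. For all $\theta\in\mathbb D$ and unit $u\in\mathbb C^d$, $\|u^\top\psi(\theta;Z)\|_{L^4}\le M$.

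(b) The mean $\Psi=\mathbb E\psi(\cdot;Z)$ vanishes at $\theta^*$, and $H=-\nabla\Psi(\theta^*)$ satisfies $\|H^{-1}\|\le M$.

(c) The function $\tau:\mathbb D\to\mathbb C$ is holomorphic and real at real points, with $|\tau(\theta)-\tau(\theta^*)|\le1$.

Condition (a) concerns one point and one direction at a time. It does not ask the empirical estimating function to be close to $\Psi$ uniformly on $\mathbb D$. For (2), a single observation can have size $e^{c\sqrt d}$ somewhere in $\mathbb D$.

The classical influence function is $\phi(z)=\nabla\tau(\theta^*)^\top H^{-1}\psi(\theta^*;z)$. We call a deterministic pair $(\theta_0,P)\in\mathbb R^d\times\mathbb R^{d\times d}$ an *$\varepsilon$-pilot* if $\|\theta_0-\theta^*\|\le\varepsilon$ and $\|I-PH\|\le\varepsilon$. In applications it is computed from separate data, on which we condition.

## 3 Debiased Estimation and Error Rates

### 3.1 Debiasing over subsets of folds

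Split the sample into folds $\mathcal D_1,\dots,\mathcal D_K$ of size $m=n/K$, where $\log_4n\le K\le2\log n$. Let $\hat\psi_k$ be the average of $\psi(\cdot;Z_i)$ over $\mathcal D_k$. For $t\in\mathbb C^K$ near zero, the equation
$$\delta=\sum_{k=1}^Kt_k\big\{\delta+P\hat\psi_k(\theta_0+\delta)\big\}\tag{4}$$
has a unique holomorphic solution $\delta(t)$ with $\delta(0)=0$. For $S\subseteq[K]$, let $\partial_S$ denote $\prod_{k\in S}\partial/\partial t_k$ evaluated at $t=0$. Our estimator is
$$\hat\tau=\sum_{S\subseteq[K]}\frac{(K-|S|)!}{K!}\;\partial_S\,\tau\big(\theta_0+\delta(t)\big).\tag{5}$$

At $t_k=1/K$, equation (4) is the ordinary empirical estimating equation. Formula (5) keeps, and reweights, the Taylor terms in which no fold appears twice. Each fold therefore corrects only quantities built from other folds.

For the function (2) and $\tau(\theta)=v^\top\theta$, Leibniz's rule gives $\hat\tau=v^\top\hat\theta$, with $\hat\theta$ computed by Algorithm 1. There $\delta_S=\partial_S\delta(t)$ and $b_{i,S}=\partial_Se^{-x_i^\top\delta(t)}$.

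> **Algorithm 1** (Analytic debiasing for logistic regression)
>
> **Input:** a pilot $(\theta_0,P)$ and folds $\mathcal D_1,\dots,\mathcal D_K$.
>
> Set $p_{0i}=\sigma(x_i^\top\theta_0)$, $\delta_\emptyset=0$, $b_{i,\emptyset}=1$ and $r_{i,\emptyset}=y_i-p_{0i}$.
>
> **For** each nonempty $S\subseteq[K]$, in order of size, compute
> $$\delta_S=\sum_{k\in S}\Big\{\delta_{S\setminus k}+\frac1mP\sum_{i\in\mathcal D_k}x_i\,r_{i,S\setminus k}\Big\},$$
> $$b_{i,S}=-\sum_{A\subseteq S:\ \min S\in A}(x_i^\top\delta_A)\,b_{i,S\setminus A},\qquad r_{i,S}=y_i(1-p_{0i})\,b_{i,S}.$$
>
> **Output:** $\hat\theta=\theta_0+\sum_{S\ne\emptyset}\frac{(K-|S|)!}{K!}\,\delta_S$.

For $d\le n$, the algorithm uses $O(2^Knd+3^Kn)$ arithmetic operations. With $K=\lceil\log_4n\rceil$, this is $O(n^{3/2}d+n^{1.8})$.

**Theorem 1.** *Suppose that Assumption 2 holds. There exist $c,C>0$, depending only on $M$, such that if $(\theta_0,P)$ is a $c$-pilot and $d\le cn$, then*
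$$|\mathbb E\hat\tau-\tau(\theta^*)|\le\frac1n,\qquad\mathbb E\Big(\hat\tau-\tau(\theta^*)-\frac1n\sum_{i=1}^n\phi(Z_i)\Big)^2\le\frac{Cd}{n^2},\qquad\big|n\operatorname{Var}\hat\tau-\mathbb E\phi^2\big|\le\frac{Cd}n.$$

The pilot need not be consistent. A small constant error is enough, and this is what $n\ge Cd$ observations can provide. For comparison, the plug-in estimator can have a remainder of order $d/n$, and the jackknife bound of Lin et al. (2024) contains a term of order $(d/n)^{3/2}$.

### 3.2 Error rates for logistic regression

To compute a *logistic pilot* from a subsample, let $\theta_0$ be the MLE on its first half. Let $P^{-1}$ be the average of $\sigma'(x_i^\top\theta_0)x_ix_i^\top$ over its second half. If $\theta_0$ or $P$ does not exist, set both to zero.

Now split the full sample into two halves. Run Algorithm 1 on each half with the pilot from the other, and let $\hat\theta^{\rm cf}$ be the average of the two outputs.

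**Theorem 2.** *Suppose that Assumption 1 holds. There exist $c,C>0$, depending only on $(\kappa,B)$, with the following property. If $\lambda\ge1$ and $d+\lambda\le cn$, there is an event $\mathcal E$ of probability at least $1-Ce^{-\lambda}$ such that, for every $v\in\mathbb R^d$,*
$$v^\top(\hat\theta^{\rm cf}-\theta^*)=\frac1n\sum_{i=1}^nv^\top\mathcal I^{-1}x_i\{y_i-\sigma(x_i^\top\theta^*)\}+R_v,\qquad\mathbb E[R_v^2\mathbf 1_{\mathcal E}]\le C\,\frac{d+\lambda}{n}\cdot\frac{v^\top\mathcal I^{-1}v}{n}.$$
*In particular, if $d=o(n)$, then $\sqrt n\,v^\top(\hat\theta^{\rm cf}-\theta^*)/(v^\top\mathcal I^{-1}v)^{1/2}\to N(0,1)$ for all $v\neq0$.*

The estimator is therefore root-$n$ consistent throughout $d\le cn$. The next result shows that this range cannot be enlarged by more than a constant factor.

**Theorem 3.** *For $d\ge2$, there is a family of models that satisfy Assumption 1 with absolute constants $\kappa,B$ and have $I/9\preceq\Sigma\preceq3I$, on which every estimator $\tilde\theta_1$ of the first coefficient obeys*
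$$\sup\ \mathbb P\Big(|\tilde\theta_1-\theta_1^*|\ge\frac1{10}\min\Big\{1,\frac{\sqrt{d-1}}n\Big\}\Big)\ge\frac25.$$

## 4 Inference in the Proportional Regime

### 4.1 Asymptotic normality

When $d/n$ is fixed, the remainder in Theorem 1 can be of the same order as the linear term. Normality then requires a separate argument.

**Theorem 4.** *Consider a sequence of problems satisfying the conditions of Theorem 1, with $M$ fixed and $\mathbb E\phi^2$ bounded away from zero. Then*
$$\frac{\hat\tau-\tau(\theta^*)}{\sqrt{\operatorname{Var}\hat\tau}}\to N(0,1)\qquad\text{as }n\to\infty.$$

### 4.2 Confidence intervals

The variance in Theorem 4 depends on the law of the covariates through terms of every order. We studentize by independent replicates, as in Ibragimov and Müller (2010).

Fix an integer $q\ge2$ and split the sample into $q+1$ equal groups. Compute a logistic pilot from one group, and run Algorithm 1 on each of the others. Let $\bar\tau$ and $\hat s^2$ be the sample mean and sample variance of the $q$ estimates of $v^\top\theta^*$. With $t_{q-1,1-\alpha/2}$ the Student quantile, define
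$$\mathrm{CI}=\big[\,\bar\tau\pm t_{q-1,1-\alpha/2}\;\hat s/\sqrt q\,\big].$$

**Theorem 5.** *There exists $c>0$, depending only on $(\kappa,B)$, such that the following holds. Along every sequence of models satisfying Assumption 1 with $n\to\infty$ and $d\le cn/q$, and for every sequence $v\ne0$,*
$$\mathbb P(v^\top\theta^*\in\mathrm{CI})\to1-\alpha.$$
*The interval has length $O_p\big((v^\top\mathcal I^{-1}v/n)^{1/2}\big)$. With probability tending to one, the variance of $\bar\tau$ given the pilot is*
$$\Big(1+\fr1q\Big)\Big(1+O\Big(\frac{qd}n\Big)+o(1)\Big)\frac{v^\top\mathcal I^{-1}v}n.$$

The coverage is exact at fixed $d/n$ and uniform over the class. The procedure uses none of $\Sigma$, $\kappa$ or $B$.

## References

Alon, N., Yuster, R., and Zwick, U. (1995). Color-coding. *J. ACM*.

Bargmann, V. (1961). On a Hilbert space of analytic functions and an associated integral transform, Part I. *Comm. Pure Appl. Math.*

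Bellec, P. C. (2025). Observable adjustments in single-index models for regularized M-estimators with bounded p/n. *Ann. Statist.*

Chang, W., and Kuchibhotla, A. K. (2026). Sharp debiasing for smooth functional estimation in Banach spaces. Preprint.

Chardon, H., Lerasle, M., and Mourtada, J. (2024). Finite-sample performance of the maximum likelihood estimator in logistic regression. Preprint.

Chardon, H., Pathak, R., and Zhivotovskiy, N. (2026). Beyond modern asymptotics for log-likelihood ratios in logistic regression. arXiv:2608.02507.

Chatterjee, S. (2009). Fluctuations of eigenvalues and second order Poincaré inequalities. *Probab. Theory Related Fields*.

Chen, X., Liu, L., and Mukherjee, R. (2024). Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics. Preprint.

He, X., and Shao, Q.-M. (2000). On parameters of increasing dimensions. *J. Multivariate Anal.*

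Ibragimov, R., and Müller, U. K. (2010). t-statistic based correlation and heterogeneity robust inference. *J. Bus. Econom. Statist.*

Ingster, Y., and Suslina, I. (2003). *Nonparametric Goodness-of-Fit Testing under Gaussian Models*. Springer.

Jun, K.-S., Jain, L., Mason, B., and Nassif, H. (2021). Improved confidence bounds for the linear logistic model and applications to bandits. *ICML*.

Koltchinskii, V., and Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. Preprint.

Kong, W., and Valiant, G. (2018). Estimating learnability in the sublinear data regime. *NeurIPS*.

Lin, L., Su, F., Mou, W., Ding, P., and Wainwright, M. J. (2024). When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909.

Liu, L., Mukherjee, R., Newey, W. K., and Robins, J. M. (2017). Semiparametric efficient empirical higher order influence function estimators. Preprint.

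Mujica, J. (1986). *Complex Analysis in Banach Spaces*. North-Holland.

Portnoy, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. *Ann. Statist.*

Robins, J., Li, L., Tchetgen, E., and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*.

Stefanski, L. A. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Comm. Statist. Theory Methods*.

Su, F., Mou, W., Ding, P., and Wainwright, M. J. (2023). When is the estimated propensity score better? High-dimensional analysis and bias correction. Preprint.

Sur, P., and Candès, E. J. (2019). A modern maximum-likelihood theory for high-dimensional logistic regression. *PNAS*.

Tan, Z. (2019). On doubly robust estimation for logistic partially linear models. *Statist. Probab. Lett.*

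Tchetgen Tchetgen, E. J., Robins, J. M., and Rotnitzky, A. (2010). On doubly robust estimation in a semiparametric odds ratio model. *Biometrika*.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Zhao, Q., Sur, P., and Candès, E. J. (2022). The asymptotic distribution of the MLE in high-dimensional logistic models: Arbitrary covariance. *Bernoulli*.

# Supplement

## A Extensions and Discussions

### A.1 Average treatment effects

Let $y$ be a treatment indicator that follows (1), and let $o\in[-1,1]$ be the observed outcome. Under unconfoundedness, the average treatment effect is $\mu=\mathbb E\omega(\theta^*;Z)$, where
$$\omega(\theta;z)=o\big\{y(1+e^{-x^\top\theta})-(1-y)(1+e^{x^\top\theta})\big\}.$$
This function is entire in $\theta$. With $\hat\omega_k$ its average over the $k$-th fold, define
$$\hat\mu=\sum_{S\subseteq[K]}\frac{(K-|S|)!}{K!}\;\partial_S\sum_{k=1}^Kt_k\,\hat\omega_k\big(\theta_0+\delta(t)\big).$$

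**Corollary A.1.** *Suppose that Assumption 1 holds and $\mathbb E\operatorname{Var}(o\mid x,y)$ is bounded away from zero. Build the interval of Section 4.2 from $q$ replicates of $\hat\mu$. If $d\le cn/q$, with $c$ depending only on $(\kappa,B)$, the interval has length $O_p(n^{-1/2})$ and covers $\mu$ with probability tending to $1-\alpha$.*

No model is assumed for the outcome, and the propensity need not be bounded away from zero or one.

### A.2 Limitations

We determine the order of the largest admissible ratio $d/n$, but not its value. Our constant $c$ is small and has not been optimized. The guarantees average over the random covariates and are not conditional on the design. Finally, the root of (2) agrees with the population MLE because model (1) is correctly specified. We make no claim about the population MLE under misspecification.

## B Proofs of Main Results

### B.1 Proof of Theorem 1

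Constants depend only on $M$. Adding a constant to $\tau$ shifts $\hat\tau$ by the same constant, so we assume $\tau(\theta^*)=0$.

*Step 1: rescaling.* Set $r=(1000M^4)^{-1}$ and take $c\le r^2$. For $w\in\mathbb B_3$, the point $\theta_0+rw$ lies in $\mathbb D$. Define
$$g(w;z)=w+r^{-1}P\psi(\theta_0+rw;z),\qquad f=\mathbb Eg(\cdot;Z),\qquad\xi=g(\cdot;Z)-f.$$
Put $w^*=(\theta^*-\theta_0)/r$. Then $\|w^*\|\le r$, $f(w^*)=w^*$ and $Df(w^*)=I-PH$. Also $\|P\|\le\|PH\|\|H^{-1}\|\le2M$. Hence, with $s=4M^2/r$,
$$\|u^\top\xi(w)\|_{L^4}\le s\qquad(u\in\mathbb B_1,\ w\in\mathbb B_3).\tag{6}$$

The map $\Psi$ is holomorphic and bounded by $M$ on $\mathbb D$. Cauchy's estimates give
$$\|\Psi(\theta)+H(\theta-\theta^*)\|\le2M^3\|\theta-\theta^*\|^2\qquad\text{if }\|\theta-\theta^*\|\le1/(2M).$$
For $w\in\mathbb B_1$, it follows that
$$\|f(w)\|\le\|w^*\|+\|I-PH\|\,\|w-w^*\|+16M^4r\le19M^4r\le1/32.\tag{7}$$

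*Step 2: the target as a holomorphic functional.* Let $\mathcal A$ be the complex Banach space of continuous maps $h:\mathbb B_1\to\mathbb C^d$ that are holomorphic in the interior, with norm $\|h\|_\infty=\sup_{w\in\mathbb B_1}\|h(w)\|$.

For a continuous homogeneous polynomial $Q:\mathcal A\to\mathbb C$ of degree $l$, write $\|Q\|=\sup_{\|h\|_\infty\le1}|Q(h)|$. Its symmetric multilinear form $Q[h_1,\dots,h_l]$ has norm at most $e^l\|Q\|$ by polarization. Taylor expansions and Cauchy's estimates hold in this setting as in one variable (Mujica, 1986).

If $\|h\|_\infty<1/4$, then $h$ takes values in $\mathbb B_{1/4}$ and is $\frac12$-Lipschitz on $\mathbb B_{1/2}$. It therefore has a unique fixed point $\Theta(h)$. The iterates of $h$ started at zero are holomorphic in $h$ and converge uniformly, so $\Theta$ is holomorphic. Consequently,
$$T(h)=\tau\big(\theta_0+r\Theta(h)\big)$$
is holomorphic and bounded by one on $\{\|h\|_\infty<1/4\}$, and $T(f)=0$. Its expansion $T=\sum_{j\ge0}T_j$ at zero satisfies $\|T_j\|\le4^j$.

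Let $Q_l^*$ and $Q_l$ be the homogeneous parts of degree $l$ of
$$h\mapsto T(f+h)\qquad\text{and}\qquad h\mapsto\sum_{j\le K}T_j(f+h),$$
respectively. On $\{\|h\|_\infty\le1/32\}$, (7) shows that these two functions differ by at most $\sum_{j>K}4^{-j}\le1/n$. Cauchy's estimates yield
$$|Q_0|\le1/n,\qquad\|Q_l^*\|\le32^l,\qquad\|Q_l-Q_l^*\|\le32^l/n.\tag{8}$$
Differentiating the fixed-point equation gives $D\Theta(f)[h]=(PH)^{-1}h(w^*)$. Therefore
$$Q_1^*(\xi)=\nabla\tau(\theta^*)^\top(PH)^{-1}P\psi(\theta^*;Z)=\phi(Z).\tag{9}$$

The following lemmas control $\xi$. Let $\xi_i$ be the copy of $\xi$ associated with $Z_i$.

**Lemma 1.** *We have $\mathbb E\|\xi\|_\infty^2<\infty$ and $\xi=\sum_a\eta_ae_a$, where the $e_a$ are deterministic holomorphic maps, real at real points, and the $\eta_a$ are real, centered and orthonormal. Let $\Gamma=\sum_a\gamma_ae_a$ with i.i.d. $\gamma_a\sim N(0,1)$. Both series converge in mean square for the supremum norm on $\mathbb B_2$. Moreover:*

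*(i) $\|\sum_a\beta_ae_a\|_\infty\le s(\sum_a|\beta_a|^2)^{1/2}$ for every finite complex sequence $(\beta_a)$;*

*(ii) $(\mathbb E\|\Gamma\|_\infty^k)^{1/k}\le C\sqrt{d+k}$ for all $k\ge1$, and the same holds for each partial sum of $\Gamma$.*

**Lemma 2.** *For every $l\ge1$ and every continuous homogeneous polynomial $Q$ of degree $l$ on $\mathcal A$,*
$$l!\;\mathbb E\big|Q[\xi_1,\dots,\xi_l]\big|^2\le C^l\|Q\|^2(d+l)^{l-1}.$$

*Step 3: the orthogonal decomposition.* Let $\hat g_k=f+\bar\xi_k$ be the average of $g(\cdot;Z_i)$ over $\mathcal D_k$. For small $t$, equation (4) says that $\delta(t)=r\Theta(\sum_kt_k\hat g_k)$. Thus
$$\partial_S\,\tau(\theta_0+\delta(t))=|S|!\;T_{|S|}[\hat g_k:k\in S],$$
and
$$\hat\tau=\sum_{j=0}^K\binom Kj^{-1}\sum_{|S|=j}T_j[\hat g_k:k\in S].$$
Expand each $\hat g_k=f+\bar\xi_k$ and use $\binom{K-l}{j-l}/\binom Kj=\binom jl/\binom Kl$. This gives
$$\hat\tau=Q_0+\sum_{l=1}^KU_l(Q_l),\qquad U_l(Q):=\binom Kl^{-1}\sum_{|S|=l}Q[\bar\xi_k:k\in S].\tag{10}$$
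The $\bar\xi_k$ are independent and centered. By multilinearity, terms indexed by distinct sets $S$ are orthogonal, and those with $S\ne\emptyset$ are centered. In particular $\mathbb E\hat\tau=Q_0$, and (8) proves the bias bound.

*Step 4: bounding the variance.* The same orthogonality applies to the individual observations within the folds, so
$$\mathbb E|U_l(Q)|^2=\binom Kl^{-1}\Big(\frac Kn\Big)^l\,\mathbb E\big|Q[\xi_1,\dots,\xi_l]\big|^2.$$
Since $K^l/\binom Kl\le l^l\le e^ll!$, Lemma 2 and (8) give a constant $C_1$ such that
$$\mathbb E|U_l(Q_l)|^2+\mathbb E|U_l(Q_l^*)|^2+n^2\,\mathbb E|U_l(Q_l-Q_l^*)|^2\le\frac{C_1}n\Big(\frac{C_1(d+l)}n\Big)^{l-1}.\tag{11}$$
Choose $c$ so small that $1\le d\le cn$ implies $C_1(d+K)/n\le1/2$. Then
$$\sum_{l=2}^K\mathbb E|U_l(Q_l)|^2\le\frac{C_1^2}{n^2}\sum_{l\ge2}(d+l)2^{-(l-2)}\le\frac{Cd}{n^2}.$$
By (9), $U_1(Q_1^*)=n^{-1}\sum_i\phi(Z_i)$. By (11), $\mathbb E|U_1(Q_1-Q_1^*)|^2\le C_1n^{-3}$. Inserting these bounds into the orthogonal sum (10) proves the remaining claims. ∎

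### B.2 Proof of Theorem 2

Constants depend only on $(\kappa,B)$. The pilot and Algorithm 1 are equivariant under invertible linear transformations of $x$. We may therefore assume $\Sigma=I$ and $\|v\|=1$.

**Lemma 3.** *We have $cI\preceq\mathcal I\preceq I/4$. If $\lambda\ge1$ and $d+\lambda\le cn_0$, a logistic pilot computed from $n_0$ observations satisfies, with probability at least $1-Ce^{-\lambda}$,*
$$\|\theta_0-\theta^*\|+\|P^{-1}-\mathcal I\|\le\varepsilon:=C\sqrt{(d+\lambda)/n_0}.\tag{12}$$

*Step 1: verifying Assumption 2.* Condition on a pilot satisfying (12), with $\varepsilon$ small. If $\|\theta-\theta^*\|<1$, then
$$|u^\top\psi(\theta;z)|\le|u^\top x|\exp\big(|x^\top\operatorname{Re}(\theta-\theta_0)|\big).$$
For unit $u$, this has a bounded fourth moment by the Cauchy–Schwarz inequality and sub-Gaussianity.

Put $\Delta=\theta_0-\theta^*$. Since $|p_0-p|\le|x^\top\Delta|$, (3) gives
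$$\|H-\mathcal I\|\le\sup_{u\in\mathbb R^d,\ \|u\|=1}\mathbb E\big[|x^\top\Delta|(u^\top x)^2\big]\le C\varepsilon.$$
Hence $\|H^{-1}\|\le C$ and $\|I-PH\|\le\|P\|\|P^{-1}-H\|\le C\varepsilon$. Assumption 2 holds for $\tau(\theta)=v^\top\theta$, with $M$ depending only on $(\kappa,B)$. Theorem 1 applies once $c$ is small enough.

*Step 2: comparing influence functions.* Let $\phi^*=v^\top\mathcal I^{-1}x(y-p)$. By (3), $\phi=v^\top H^{-1}x(y-p)\,p_0/p$. Since $\log\sigma$ is $1$-Lipschitz, $|p_0/p-1|\le|x^\top\Delta|e^{|x^\top\Delta|}$. Together with $\|H^{-1}-\mathcal I^{-1}\|\le C\varepsilon$, this gives $\|\phi-\phi^*\|_{L^2}\le C\varepsilon$.

Identity (3) also gives $\mathbb E\phi\phi^*=v^\top\mathcal I^{-1}v=\mathbb E\phi^{*2}$. Therefore
$$4\le v^\top\mathcal I^{-1}v\le\mathbb E\phi^2\le v^\top\mathcal I^{-1}v+C\varepsilon^2.\tag{13}$$

*Step 3: combining the halves.* Condition on one half, and suppose that its pilot satisfies (12). By Theorem 1 and Step 2, the estimation error on the other half differs from the average of $\phi^*$ by a term with second moment at most
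$$Cd/n^2+C\varepsilon^2/n\le C(d+\lambda)/n^2.$$
Let $\mathcal E$ be the event that both pilots satisfy (12). Averaging the two remainders gives the bound on $R_v$.

If $d=o(n)$, take $\lambda=\sqrt n$ and apply Lyapunov's theorem, using $\mathbb E\phi^{*4}\le C$. ∎

### B.3 Proof of Theorem 3

We use the standard chi-square method for mixtures (Ingster and Suslina, 2003). Put $d'=d-1$ and $\rho=\frac1{10}\min\{1,\sqrt{d'}/n\}$. Let $a,a'$ be independent uniform signs, and let $G\sim N(0,I_{d'})$ be independent of them. For $\beta\in\mathbb R^{d'}$ with $\|\beta\|^2\le1/10$, define
$$y=(1+a')/2,\qquad x=\big(a,\ G+(a+a')\beta\big).$$
Bayes' rule gives model (1) with $\theta^*=(-2\|\beta\|^2,\,2\beta)$.

The vector $x$ differs from the isotropic sub-Gaussian vector $(a,G)$ by a vector of norm at most $2\|\beta\|<2/3$. Hence $I/9\preceq\Sigma\preceq3I$, and Assumption 1 holds with absolute constants.

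Let $\mathbb P_0$ be the law of the sample for $\beta=0$. Let $\mathbb P_1$ be the mixture over $\beta$ uniform on $\{\pm\sqrt{\rho/d'}\}^{d'}$. The first coefficient equals $0$ under $\mathbb P_0$ and $-2\rho$ under $\mathbb P_1$. Let $\beta'$ be an independent copy of $\beta$, and let $N\le n$ count the observations with $a=a'$. Then
$$1+\chi^2(\mathbb P_1\|\mathbb P_0)=\mathbb E\,e^{4N\beta^\top\beta'}=\mathbb E\cosh^{d'}(4N\rho/d')\le e^{8n^2\rho^2/d'}\le e^{0.08}.$$
The total variation distance is thus below $0.15$. Every test has an error probability of at least $0.425$ under one of the two laws. Applying this to the test $\mathbf 1\{\tilde\theta_1\le-\rho\}$ proves the theorem. ∎

### B.4 Proof of Theorem 4

We keep the notation of Section B.1. The functional $T$ is real on maps that are real at real points, so the statistics below are real.

*Step 1: truncating the order.* Put $W=\sqrt n\,\hat\tau$. For fixed $L$ and $n$ large enough that $K\ge L$, put
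$$W_L=\sqrt n\sum_{l=1}^LU_l(Q_l^*).$$
By (8), (10) and (11),
$$\mathbb E(W-W_L)^2\le C(2^{-L}+n^{-1}),\qquad\mathbb E\phi^2\le\operatorname{Var}W_L\le C.\tag{14}$$
It suffices to show, for each fixed $L$, that $W_L$ approaches the centered normal law with the same variance. The theorem then follows from (14) by letting $n\to\infty$ and afterwards $L\to\infty$.

**Lemma 4.** *Let $\zeta_1,\dots,\zeta_l$ be independent, each distributed as $\xi$ or as $\Gamma$. Then $\|Q_l^*[\zeta_1,\dots,\zeta_l]\|_{L^4}\le C_l\,d^{(l-1)/2}$, where $C_l$ depends only on $l$ and $M$.*

*Step 2: Gaussian replacement.* Expanding the fold averages gives
$$W_L=\sum_Ja_J\,Q^*_{|J|}[\xi_i:i\in J],\qquad0\le a_J\le C_L\,n^{1/2-|J|}.$$
The sum runs over nonempty sets $J\subseteq[n]$ of at most $L$ indices from distinct folds.

Replace the $\xi_i$ by independent copies $\Gamma_i$ of $\Gamma$, one at a time. At the $i$-th replacement, the statistic has the form $V+\Lambda(\zeta_i)$ with $\zeta_i\in\{\xi_i,\Gamma_i\}$. Here $\Lambda$ is a random linear functional, and $(V,\Lambda)$ is independent of $\zeta_i$. The two choices of $\zeta_i$ give the same first and second conditional moments.

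To bound $\Lambda(\zeta_i)$, recall that martingale differences satisfy $\|\sum_kD_k\|_{L^4}^2\le C\sum_k\|D_k\|_{L^4}^2$, by the Burkholder and Minkowski inequalities. Consider the terms with $|J|=l$ and $i\in J$. Grouped by their largest index other than $i$, they form martingale differences. Within each group, we group by the next largest index, adding the variables already singled out to the filtration. After $l-1$ repetitions, Lemma 4 gives
$$\|\Lambda(\zeta_i)\|_{L^4}^2\le C_L\sum_{l\le L}n^{l-1}\cdot n^{1-2l}\cdot d^{l-1}\le C_L/n.$$

Let $W_L^\Gamma$ be the statistic after all replacements. It has the same mean and variance as $W_L$. For a function $F$ with three bounded derivatives, Taylor's formula yields
$$|\mathbb EF(W_L)-\mathbb EF(W_L^\Gamma)|\le C_L\|F'''\|_\infty\,n^{-1/2}.$$

*Step 3: normality of the Gaussian statistic.* We use the second-order Poincaré inequality (Chatterjee, 2009, Theorem 2.2). If $X$ is a polynomial in a standard Gaussian vector, its total variation distance to the normal law with the same mean and variance is at most
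$$2\sqrt5\,(\mathbb E\|\nabla X\|^4)^{1/4}(\mathbb E\|\nabla^2X\|^4)^{1/4}/\operatorname{Var}X.$$

The statistic $W_L^\Gamma$ depends on the fold averages $\bar\Gamma_k=m^{-1/2}\sum_a\gamma_{ka}e_a$. First truncate these series to finitely many terms; the following bounds are uniform in the truncation.

Let $Y=1+\sum_k\|\bar\Gamma_k\|_\infty$. Lemma 1(ii) and $d\le n$ give $\|Y\|_{L^{4L}}\le C_LK^{3/2}$. By Lemma 1(i), a unit perturbation of the array $(\gamma_{ka})$ moves each $\bar\Gamma_k$ by at most $s/\sqrt m$. The multilinear forms $Q_l^*$ have norm at most $C_L$ for $l\le L$. Therefore
$$\|\nabla W_L^\Gamma\|\le C_L\sqrt{n/m}\;Y^L,\qquad\|\nabla^2W_L^\Gamma\|\le C_L\,\frac{\sqrt n}{m}\,Y^L.$$
The truncated statistics converge in $L^2$. Removing the truncation, the total variation distance is at most $C_LK^{3L+3/2}n^{-1/2}/\mathbb E\phi^2$. This tends to zero because $K\le2\log n$. ∎

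### B.5 Proof of Theorem 5

Normalize as in Section B.2, and apply Lemma 3 with $n_0=n/(q+1)$ and $\lambda=\log n$. With probability tending to one, the pilot satisfies (12).

Condition on any sequence of such pilots. The $q$ estimates are then i.i.d. By Section B.2 and (13), each satisfies Theorem 4. After centering at $v^\top\theta^*$ and dividing by their common standard deviation, they converge jointly to $q$ independent standard normal variables.

The statistic $\sqrt q(\bar\tau-v^\top\theta^*)/\hat s$ is scale invariant, so it converges to Student's law with $q-1$ degrees of freedom. The sequence of pilots was arbitrary, so the conditional coverage converges uniformly over pilots satisfying (12). This proves the coverage claim. The length and variance statements follow from Theorem 1 and (13). ∎

### B.6 Proof of Corollary A.1

Assume $\Sigma=I$ and condition on a pilot satisfying (12). For $\rho\in(0,1]$, augment the parameter by $\nu^*=\rho\mu$ and use
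$$\tilde\psi(\theta,\nu;z)=\big(\psi(\theta;z),\ \rho\,\omega(\theta;z)-\nu\big),\qquad\tau(\theta,\nu)=\nu.$$
The moments of $\omega$ and of its directional derivatives are bounded as in Section B.2. The negative Jacobian of the mean is
$$\tilde H=\begin{pmatrix}H&0\\-\rho\,\dot\omega^\top&1\end{pmatrix},\qquad\dot\omega=\mathbb E\nabla\omega(\theta^*;Z),\quad\|\dot\omega\|\le C.$$
Assumption 2 thus holds with $M$ independent of $\rho$.

The pair $\big((\theta_0,0),\operatorname{diag}(P,1)\big)$ is a $C(\varepsilon+\rho)$-pilot. Fix $\rho$ as a small constant, so that Theorem 1 applies. The last coordinate of (4) reads $\nu(t)=\rho\sum_kt_k\hat\omega_k(\theta_0+\delta(t))$. Hence (5) equals $\rho\hat\mu$.

The influence function is
$$\phi=\rho\big\{\omega(\theta^*;Z)-\mu+\dot\omega^\top H^{-1}\psi(\theta^*;Z)\big\}.$$
Given $(x,y)$, only $\omega$ is random, and it equals $o$ times a factor of modulus at least one. Therefore $\mathbb E\phi^2\ge\rho^2\,\mathbb E\operatorname{Var}(o\mid x,y)$. Theorem 4 applies, and we conclude as in Section B.5. ∎

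## C Proofs of Technical Lemmas

### C.1 Proof of Lemma 1

Let $\mathcal H$ be the real Hilbert space of square-integrable holomorphic maps from the interior of $\mathbb B_3$ to $\mathbb C^d$ that are real at real points. By the mean value property, its norm dominates the supremum norm on $\mathbb B_2$, up to a constant depending on $d$. This constant is used only to justify convergence.

By (6) and Fubini's theorem, $\mathbb E\|\xi\|_{\mathcal H}^2<\infty$. The Karhunen–Loève expansion gives $\xi=\sum_a\eta_ae_a$ with $\sum_a\|e_a\|_{\mathcal H}^2<\infty$. This proves the convergence statements.

For $u,w\in\mathbb B_1$, we have $\sum_a|u^\top e_a(w)|^2=\mathbb E|u^\top\xi(w)|^2\le s^2$. Claim (i) follows from the Cauchy–Schwarz inequality.

For (ii), write
$$\|\Gamma\|_\infty=\sup_{u,w\in\mathbb B_1}X_{u,w},\qquad X_{u,w}=\operatorname{Re}\,u^\top\Gamma(w).$$
Cauchy's formula on circles of radius one, Minkowski's inequality and (6) show that $w\mapsto u^\top\xi(w)$ is $s$-Lipschitz from $\mathbb B_1$ to $L^2$. Since $\Gamma$ and $\xi$ have the same covariance,
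$$\mathbb E(X_{u,w}-X_{u',w'})^2\le2s^2\big(\|u-u'\|^2+\|w-w'\|^2\big).$$
Identify $\mathbb C^d$ with $\mathbb R^{2d}$. The right side is the increment variance of $\sqrt2s(\langle N,u\rangle+\langle N',w\rangle)$, where $N,N'$ are independent standard Gaussian vectors. The Sudakov–Fernique inequality gives $\mathbb E\|\Gamma\|_\infty\le4s\sqrt d$.

Partial sums have smaller increment variances, so they obey the same bound. By (i), their norms are $s$-Lipschitz functions of $(\gamma_a)$. Gaussian concentration proves (ii) for the partial sums, and Fatou's lemma extends it to $\Gamma$. ∎

### C.2 Proof of Lemma 2

By independence and mean-square convergence, we may restrict the series of Lemma 1 to finitely many terms. Define the symmetric array $c_{a_1\dots a_l}=Q[e_{a_1},\dots,e_{a_l}]$. Orthonormality of the $\eta_a$ gives
$$\mathbb E|Q[\xi_1,\dots,\xi_l]|^2=\sum_{a_1,\dots,a_l}|c_{a_1\dots a_l}|^2.$$

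*Step 1: passing to a complex Gaussian.* Let $\Gamma'$ be an independent copy of $\Gamma$, and put $G=(\Gamma+\mathrm i\Gamma')/\sqrt2=\sum_az_ae_a$. The $z_a$ are independent standard complex Gaussians. For multi-indices $\alpha,\beta$, they satisfy $\mathbb Ez^\alpha\bar z^\beta=\alpha!\,\mathbf 1\{\alpha=\beta\}$. Hence every symmetric array $b$ of order $k$ obeys
$$\mathbb E\Big|\sum b_{a_1\dots a_k}z_{a_1}\cdots z_{a_k}\Big|^2=k!\sum|b_{a_1\dots a_k}|^2.$$
The derivative of $Q$ is $DQ(G)[e_a]=l\,Q[e_a,G,\dots,G]$. Applying the identity with $k=l-1$ and summing over $a$, we obtain
$$\mathbb E\sum_a\big|DQ(G)[e_a]\big|^2=l\cdot l!\;\mathbb E|Q[\xi_1,\dots,\xi_l]|^2.\tag{15}$$

*Step 2: bounding the derivative.* For $\|h\|_\infty=1$, apply Cauchy's estimate to $t\mapsto Q(G+th)$ on the circle $|t|=\|G\|_\infty/l$. This gives
$$\|DQ(G)\|\le el\,\|Q\|\,\|G\|_\infty^{l-1}.$$
By Lemma 1(i), every continuous linear functional $\Lambda$ on $\mathcal A$ satisfies $\sum_a|\Lambda(e_a)|^2\le s^2\|\Lambda\|^2$. Combining these facts with (15) and Lemma 1(ii),
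$$l!\;\mathbb E|Q[\xi_1,\dots,\xi_l]|^2\le e^2l\,s^2\|Q\|^2\;\mathbb E\|G\|_\infty^{2l-2}\le C^l\|Q\|^2(d+l)^{l-1}.\qquad∎$$

### C.3 Proof of Lemma 3

We use three standard estimates for $N\ge C(d+\lambda)$ i.i.d. observations (Vershynin, 2018). With probability at least $1-Ce^{-\lambda}$, each of the following is at most $C\sqrt{(d+\lambda)/N}$:

- the Euclidean error of the sample mean of a sub-Gaussian vector in $\mathbb R^d$;
- the operator norm error of its sample second moment matrix;
- the uniform error of empirical probabilities over a class of VC dimension $O(d)$.

*Step 1: curvature.* For a real unit vector $u$, let
$$A_u=\{x:\ |x^\top\theta^*|\le C_0,\ \ 1/2\le|x^\top u|\le C_0\}.$$
The Paley–Zygmund and Markov inequalities give $\mathbb P(A_u)\ge2c_0$ for suitable constants $C_0,c_0>0$. Hence $u^\top\mathcal Iu\ge c_0\sigma'(C_0)/2$. The bound $\mathcal I\preceq I/4$ follows from $\sigma'\le1/4$.

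The sets $A_u$ form a class of VC dimension $O(d)$, so their empirical probabilities are all at least $c_0$. Let $\ell$ be the average negative log-likelihood on the first half of the pilot sample. For every unit $u$ and $0\le t\le1$,
$$\frac{d^2}{dt^2}\ell(\theta^*+tu)\ge c_1:=c_0\,\sigma'(2C_0)/4.$$

*Step 2: the MLE.* The vector $x(y-p)$ is centered and sub-Gaussian, so $\|\nabla\ell(\theta^*)\|\le C\sqrt{(d+\lambda)/n_0}<c_1$. By Step 1 and convexity, $\ell$ increases along every ray from $\theta^*$ beyond distance $\|\nabla\ell(\theta^*)\|/c_1$. The MLE therefore exists and lies within that distance of $\theta^*$.

*Step 3: the matrix $P$.* Given $\theta_0$, the vectors $\sigma'(x_i^\top\theta_0)^{1/2}x_i$ in the second half are i.i.d. and sub-Gaussian. Thus $P^{-1}$ is within $C\sqrt{(d+\lambda)/n_0}$ of $\mathbb E_x[\sigma'(x^\top\theta_0)xx^\top]$. This matrix is within $C\|\theta_0-\theta^*\|$ of $\mathcal I$, because $\sigma'$ is Lipschitz. ∎

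### C.4 Proof of Lemma 4

Each $\zeta_a$ satisfies $\|u^\top\zeta_a(w)\|_{L^4}\le2s$ for $u\in\mathbb B_1$ and $w\in\mathbb B_2$. Cauchy's formula on a polydisc and Minkowski's inequality give, for deterministic vectors,
$$\big\|u^\top D^k\zeta_a(w^*)[u_1,\dots,u_k]\big\|_{L^4}\le C_k\|u\|\prod_{j=1}^k\|u_j\|.\tag{16}$$
Similarly, the derivatives of order $k$ of $f$ and of $\tilde\tau(w)=\tau(\theta_0+rw)$ at $w^*$ have multilinear norm at most $C_k$.

For nonempty $S\subseteq[l]$, let $w_S=\partial_S\Theta(f+\sum_at_a\zeta_a)$. This vector depends only on $(\zeta_a)_{a\in S}$. Let $\Pi(S)$ be the set of partitions of $S$, with $\Pi(\emptyset)$ containing only the empty partition. Differentiating the fixed-point equation gives
$$PH\,w_S=\sum_{\pi\in\Pi(S),\ |\pi|\ge2}D^{|\pi|}f(w^*)[w_A:A\in\pi]+\sum_{a\in S}\ \sum_{\pi\in\Pi(S\setminus a)}D^{|\pi|}\zeta_a(w^*)[w_A:A\in\pi].\tag{17}$$

We prove by induction on $|S|$ that, for every deterministic $u$,
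$$\|u^\top w_S\|_{L^4}\le C_l\|u\|\,d^{(|S|-1)/2}.\tag{18}$$
Summing over coordinates, (18) implies $(\mathbb E\|w_S\|^4)^{1/4}\le C_ld^{|S|/2}$. Since $\|(PH)^{-1}\|\le2$, it suffices to bound the projection of each term of (17) on a unit vector.

Consider a term of the second sum. The variables $\zeta_a$ and $(w_A)_{A\in\pi}$ are mutually independent. Conditioning on the $w_A$ and using (16) bounds its $L^4$ norm by
$$C_l\prod_{A\in\pi}d^{|A|/2}=C_l\,d^{(|S|-1)/2}.$$
This includes the base case $|S|=1$.

For a term of the first sum, select one block $A_0\in\pi$. The projection equals $\tilde u^\top w_{A_0}$, where $\tilde u$ is independent of $w_{A_0}$ and $\|\tilde u\|\le C_l\prod_{A\ne A_0}\|w_A\|$. Conditioning on $\tilde u$ and using the induction hypothesis gives the bound
$$C_l\,d^{(|A_0|-1)/2}\prod_{A\ne A_0}d^{|A|/2}=C_l\,d^{(|S|-1)/2}.$$
This proves (18).

Finally, the chain rule gives
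$$l!\,Q_l^*[\zeta_1,\dots,\zeta_l]=\sum_{\pi\in\Pi([l])}D^{|\pi|}\tilde\tau(w^*)[w_A:A\in\pi].$$
Selecting one block in each term, as above, bounds its $L^4$ norm by $C_ld^{(l-1)/2}$. ∎
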